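# A Class of Volumetric Decomposition Algorithms for Stochastic Semidefinite Programming with Iteration Bounds Polylogarithmic in the Number of Realizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ariyawansa and Zhu gave volumetric barrier decomposition algorithms for two-stage stochastic semidefinite programs (SSDPs) with $K$ realizations. Their iteration bounds grow like $\sqrt K$ for short steps and like $K$ for long steps. We give deterministic decomposition algorithms whose iteration bounds contain $K$ only inside logarithms.

Let $m_1$ be the number of first-stage variables, $r$ the largest order of a diagonal block in the second-stage constraints, and $N$ the total order of all the constraints. Suppose that the problem is strictly feasible with a nonempty bounded optimal set, that a point near the logarithmic central path at parameter $\mu^0$ is given, and that subproblems are solved exactly. Then a solution with objective error at most $\epsilon\le\mu^0$ is found in
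$$O\big(\sqrt{m_1r}\,\ln^2N\,\ln(N\mu^0/\epsilon)\big)$$
iterations. An iteration solves one explicit convex subproblem per realization and one in the first-stage variables.

**AMS Subject Classifications:** 90C15, 90C22, 90C51, 49M27

**Keywords:** stochastic semidefinite programming, decomposition, inscribed ellipsoid, affine decision rule, iteration complexity

## 1 Introduction

A decomposition algorithm for a two-stage stochastic program solves a subproblem for each realization and uses the combined answers to move the first-stage variable. Zhao [14] analyzed a logarithmic barrier algorithm of this kind for linear programs, and Mehrotra and Özevin [9] treated SSDPs. Ariyawansa and Zhu [2] used the volumetric barrier instead. Let the two stages have $m_1$ and $m_2$ variables and constraints of orders $n_1$ and $n_2$. Theorems 6 and 7 of the report [2] bound the number of iterations by $O(\sqrt{\vartheta}\ln(\mu^0/\epsilon))$ for short steps and $O(\vartheta\ln(\mu^0/\epsilon))$ for long steps, where
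$$\vartheta=(m_1n_1^{1/2}+m_2n_2^{3/2})(1+K).$$

Better barriers have been found since. Those of Lee and Sidford [7] for polyhedra and of Song and Zhang [12] for spectrahedra have parameters nearly linear in the number of variables. Ghadiri et al. [6] use the former in a distributed setting where all variables are shared. An SSDP, however, has $m_1+Km_2$ variables, so the factor $\sqrt K$ remains. The universal barrier [11] for the epigraph of the first-stage objective has parameter $O(m_1)$, but it is defined by a volume that does not split over realizations. Cutting plane methods [13] do split, and their iteration bound is linear in $m_1$.

Our aim is to remove the power of $K$ while keeping a square root dependence on $m_1$. The table gives the iteration bounds without logarithmic factors. Here $r\le n_2$ is the largest order of a second-stage diagonal block.

| Method | Iterations |
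|---|---|
| Volumetric barrier decomposition [2] | $\sqrt{(m_1n_1^{1/2}+m_2n_2^{3/2})K}$ |
| Logarithmic barrier decomposition [9] | $\sqrt{n_1+Kn_2}$ |
| Barrier of [12] on the whole problem | $\sqrt{m_1+Km_2}$ |
| Cutting planes [13] | $m_1$ |
| Theorem 5 below | $\sqrt{m_1r}$ |

The last entry is the smallest when $r\ll m_1$ and $m_1r\ll K\min\{m_2,n_2\}$. It does not improve on cutting planes when $r\ge m_1$.

As in [9], we start near the logarithmic central path. As in [2], we count iterations with subproblems solved exactly. Our subproblems have $O(m_1m_2+n_2r)$ variables instead of $m_2$, and our first-stage step is a convex minimization instead of a linear system. We make no claim about total arithmetic cost.

The algorithms maintain an ellipsoid around the first-stage point and reward its volume. Each realization chooses a recourse that is affine on this ellipsoid. Several ingredients come from earlier work:

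- Softening an inscribed ellipsoid problem by a power of logarithmic order is the idea of [7, 12].
- Affine decision rules are from [4]. Zhen and den Hertog [15] used them to inscribe ellipsoids in projections of polytopes.
- Constraint (8) below is the matrix inequality in Lehner's formula [8].
- Our penalty is built from the sandwiched Rényi trace function, whose convexity is due to Frank and Lieb [5].
- The inner iteration is Nesterov's accelerated method [10] in proximal form [3].

The new step is a jointly convex penalty for which the ellipsoid controls the Hessian from both sides after the recourse variables have been eliminated. No result of [2] is used.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $A\bullet A'=\operatorname{tr}(A^{\mathsf T}A')$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $e_j$ is the $j$-th unit vector. Dots denote derivatives along a line. The second derivative of $f$ in the direction $h$ is $D^2f[h]$.

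The problem is that of [2, (9), (10)]:
$$\text{minimize}\quad b^{\mathsf T}y+\sum_{k=1}^Kp_kQ^{(k)}(y)\quad\text{subject to}\quad S_0(y)\succeq0,\tag{1}$$
$$Q^{(k)}(y)=\min\{(d^{(k)})^{\mathsf T}x:\ S^{(k)}(y,x)\succeq0\}.\tag{2}$$
Here $y\in\mathbb R^{m_1}$ and $x\in\mathbb R^{m_2}$. The maps $S_0$ and $S^{(k)}$ are affine, with values in $\mathbb S^{n_1}$ and $\mathbb S^{n_2}$. The diagonal blocks of $S^{(k)}$ are denoted by $S_i$, $i\in\mathcal I_k$, where the index sets are disjoint and do not contain $0$. Each of these blocks has order at most $r$. One may always take a single block and $r=n_2$.

Put $m=m_1$, $N=n_1+Kn_2\ge2$ and $\xi=(y,x^{(1)},\dots,x^{(K)})$. Then (1), (2) asks to minimize a linear function $c^{\mathsf T}\xi$ subject to $\mathbf S(\xi)\succeq0$, where $\mathbf S=\operatorname{diag}(S_0,S^{(1)},\dots,S^{(K)})$. The linear parts of $\mathbf S$ and $S_i$ are written $\mathbf S'$ and $S_i'$.

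Section 2 collects some inequalities. Section 3 defines the volumetric problem and computes its derivatives. Section 4 establishes its conditioning and its dependence on a parameter. The algorithms are stated in §5 and analyzed in §6.

## 2 Preliminaries

**Proposition 1.** *Let $V=(V_1,\dots,V_m)$ with $V_j\in\mathbb S^n$.*

1. *For $X\succ0$, the matrix $\sum_jV_jX^{-1}V_j$ is jointly convex in $(V,X)$ and nonincreasing in $X$, with respect to $\preceq$.*
2. *If $\sum_jV_j^2\preceq\frac14I$ and $\Pi=\sum_jV_jA_j$, then $\Pi^{\mathsf T}\Pi\preceq\frac14\sum_jA_j^{\mathsf T}A_j$.*

Part 1 is a standard consequence of Schur complements. Part 2 holds because the block row $[V_1\cdots V_m]$ has norm at most $\frac12$.

**Theorem 1** (Frank and Lieb [5, Proposition 3]). *Let $q>1$ and $\alpha=1-1/q$. The function*
$$G(R,X)=\operatorname{tr}\big[(X^{-\alpha/2}RX^{-\alpha/2})^q\big]$$
*is jointly convex on pairs of positive definite matrices.*

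**Proposition 2.** *Let $0<\alpha<1$, $X\succ0$, $P=X^{-\alpha}$, and*
$$\Lambda(A)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^{-\alpha}(sI+X)^{-1}A(sI+X)^{-1}\,ds.$$
*When $X$ moves along a line,*
$$\dot P=-\Lambda(\dot X),\qquad\Lambda(X)=\alpha P,\qquad\ddot P\preceq2\Lambda(\dot XX^{-1}\dot X),\qquad\dot PP^{-1}\dot P\preceq\Lambda(\dot XX^{-1}\dot X).$$

*Proof.* Differentiate $P=\frac{\sin\pi\alpha}\pi\int_0^\infty s^{-\alpha}(sI+X)^{-1}ds$. This gives the first relation, and the choice $\dot X=X$ gives the second. For the third, differentiate again and use $(sI+X)^{-1}\preceq X^{-1}$ in the middle factor. For the last, apply $\Lambda$ to each block of
$$\begin{pmatrix}X&\dot X\\\dot X&\dot XX^{-1}\dot X\end{pmatrix}\succeq0.$$
The result is an integral of congruent matrices, hence positive semidefinite. Take its Schur complement and use $\alpha<1$. □

For a convex function $a$ that is differentiable at a fixed point $\omega^*$, write $a^*=a(\omega^*)$ and
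$$\mathcal B_a(\omega)=a(\omega)-a^*-\nabla a(\omega^*)^{\mathsf T}(\omega-\omega^*).$$

**Proposition 3.**

1. *Suppose that $a'$ is convex, possibly with infinite values, and that $\omega^*$ minimizes $a+a'$. Then $\omega^*$ remains a minimizer when $a$ is replaced by its tangent at $\omega^*$. Consequently $\mathcal B_a(\omega)\le(a+a')(\omega)-(a+a')(\omega^*)$.*
2. *If $a>0$ and $a^{2/3}$ is convex, then $|a-a^*|\le5\sqrt{a^*\mathcal B_a}+5\mathcal B_a$.*
3. *Let $a(C)=-\ln\det C$ for $C\succ0$ of order $m$, and let $c_j$ be the eigenvalues of $(C^*)^{-1}C$. Then $\mathcal B_a\ge\sum_j(\sqrt{c_j}-1)^2$ and $|a-a^*|\le2\sqrt{m\mathcal B_a}+2\mathcal B_a$.*

*Proof.* Part 1 is the optimality condition $-\nabla a(\omega^*)\in\partial a'(\omega^*)$.

For part 2 write $a=s^3$ and $a^*=s_*^3$. Convexity of $s^2$ gives
$$\mathcal B_a\ge s^3-s_*^3-\tfrac32s_*(s^2-s_*^2)=\tfrac12(s-s_*)^2(2s+s_*)\ge\tfrac29(\sqrt a-\sqrt{a^*})^2.$$
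Now use $|a-a^*|\le2\sqrt{a^*}\,|\sqrt a-\sqrt{a^*}|+(\sqrt a-\sqrt{a^*})^2$.

In part 3, $\mathcal B_a=\sum_j(c_j-1-\ln c_j)$ and $\ln c_j\le2(\sqrt{c_j}-1)$, which gives the first bound. The second follows from $|a-a^*|\le\mathcal B_a+|\sum_j(c_j-1)|$ and $c_j-1=2(\sqrt{c_j}-1)+(\sqrt{c_j}-1)^2$. □

## 3 A Volumetric Problem for SSDPs

### 3.1 Formulation

**Assumption 1.** Some $\xi$ satisfies $\mathbf S(\xi)\succ0$, and the set of optimal $\xi$ is nonempty and bounded.

This assumption is in force throughout. It implies that $\mathbf S'$ is injective, so $m\le N^2$. It also implies that for every $\mu>0$ the function
$$f_\mu(\xi)=c^{\mathsf T}\xi/\mu-\ln\det\mathbf S(\xi)$$
has compact sublevel sets and a unique minimizer $\xi(\mu)$. We call a strictly feasible $\xi$ *$\mu$-centered* if $f_\mu(\xi)\le f_\mu(\xi(\mu))+1$.

**Lemma 1.** *Let $\xi^0$ be $\mu^0$-centered. Then its objective error is at most $4N\mu^0$. If $0<\tau\le\frac12$ and $\kappa=5N/\tau$, then*
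$$\kappa^{-1}\mathbf S(\xi^0)\preceq\mathbf S(\xi(\tau\mu^0))\preceq\kappa\,\mathbf S(\xi^0).$$

*Proof.* Put $\mathbf S_\mu=\mathbf S(\xi(\mu))$. Stationarity at $\xi(\mu)$ gives, for all $\xi$ and $\xi'$,
$$c^{\mathsf T}(\xi-\xi')=\mu\,\mathbf S_\mu^{-1}\bullet(\mathbf S(\xi)-\mathbf S(\xi')).\tag{3}$$
Hence, if $s_j$ are the eigenvalues of $\mathbf S_\mu^{-1}\mathbf S(\xi)$,
$$f_\mu(\xi)-f_\mu(\xi(\mu))=\sum_j(s_j-1-\ln s_j).\tag{4}$$
For $\xi^0$ and $\mu^0$ this forces $\frac18\le s_j\le4$. Taking $\xi'$ optimal in (3) bounds the error by $4N\mu^0$.

Let $\mu=\tau\mu^0$. Since $c^{\mathsf T}\xi(\mu)\le c^{\mathsf T}\xi(\mu^0)$, identity (3) at $\mu^0$ gives $\mathbf S_{\mu^0}^{-1}\bullet\mathbf S_\mu\le N$. Thus $\mathbf S_\mu\preceq8N\mathbf S(\xi^0)$, and $8N\le\kappa$. Identity (3) at $\mu$ gives $\mathbf S_\mu^{-1}\bullet\mathbf S(\xi^0)\le N+4N/\tau\le\kappa$. □

It therefore suffices to carry out the following *long step*. We are given a strictly feasible $\xi^0$ and numbers $\mu>0$ and $\kappa\ge N$ with
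$$\kappa^{-1}\mathbf S(\xi^0)\preceq\mathbf S(\xi(\mu))\preceq\kappa\,\mathbf S(\xi^0),\tag{5}$$
and we must find a $\mu$-centered point. Fix these data, and put
$$\begin{gathered}\Gamma=10^{12}\kappa^3,\qquad q=\lceil100\ln\Gamma\rceil,\qquad\alpha=1-1/q,\qquad\nu=5m\ln\Gamma,\\L=10^4q,\qquad\sigma=\frac1{1200qr},\qquad\beta=\frac1{5000L},\qquad\gamma=\frac1{100}\sqrt{\beta/\nu}.\end{gathered}\tag{6}$$
The constants are not optimized. They satisfy $\Gamma\ge\max\{q,\nu,4/\beta\}$.

We first normalize the data. Translate $y$ so that $y^0=0$, and apply a congruence to each block so that $\mathbf S(\xi^0)=I$. Then change the basis of $\mathbb R^m$ so that
$$|h|^2=\min_{x^{(1)},\dots,x^{(K)}}\|\mathbf S'(h,x^{(1)},\dots,x^{(K)})\|_F^2\qquad(h\in\mathbb R^m).\tag{7}$$
The right side is a positive definite quadratic form. Its matrix is the sum of a first-stage term and one Schur complement per realization, so it is computed in one pass over the realizations.

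We now add a nonsingular matrix variable $B\in\mathbb R^{m\times m}$ to the first stage. Realization $k$ receives additional variables $U^{(k)}\in\mathbb R^{m_2\times m}$ and symmetric matrices $X_i$, $i\in\mathcal I_k$. With $S_i=S_i(y,x^{(k)})$ and $V_{ij}=S_i'(Be_j,U^{(k)}e_j)$, we require
$$X_i\succ0,\qquad X_i+\sum_{j=1}^mV_{ij}X_i^{-1}V_{ij}\preceq S_i.\tag{8}$$
This constraint is convex by Proposition 1. It guarantees that the recourse $x^{(k)}+U^{(k)}u$ is feasible at $y+Bu$ whenever $|u|\le1$.

For a block of order $n$ define the penalty
$$\theta(S,X)=\Gamma^{-3}\,\frac{G(R,X)^2}{g},\qquad R=2S-X+\Gamma^{-2}I,\qquad g=(\det S\det X)^{1/(4n)},\tag{9}$$
on the open convex set where $S,X,R\succ0$.

Let $\omega$ collect all the variables. For $\Gamma^{-8}\le t\le\Gamma$ and $\lambda=1/(t\Gamma^2)$, the *volumetric problem* is to minimize, subject to (8),
$$\mathcal F_t(\omega)=t\hat f+a_1+a_2+a_3,\tag{10}$$
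where
$$\hat f=\frac{c^{\mathsf T}\xi}\mu-\ln\det S_0(y)-\frac12\sum_i(\ln\det S_i+\ln\det X_i)-f_\mu(\xi(\mu)),$$
$$a_1=\frac\lambda2(|y|^2+\|B\|_F^2),\qquad a_2=\sum_i\theta(S_i,X_i),\qquad a_3=-\ln|\det B|.$$
Sums over $i$ run over all second-stage blocks. The constant $f_\mu(\xi(\mu))$ is used only in the analysis. Since $X_i\preceq S_i$, we have $\hat f\ge f_\mu(\xi)-f_\mu(\xi(\mu))\ge0$.

For fixed $(y,B)$ the problem separates. Put $\psi(S,X)=\theta(S,X)-\frac t2\ln\det S-\frac t2\ln\det X$. The subproblem of realization $k$ is
$$\rho_k(y,B)=\min_{x^{(k)},\,U^{(k)},\,(X_i)}\Big\{\frac{tp_k}\mu(d^{(k)})^{\mathsf T}x^{(k)}+\sum_{i\in\mathcal I_k}\psi(S_i,X_i):\ \text{(8) holds for }i\in\mathcal I_k\Big\}.\tag{11}$$
Up to a constant, what remains of (10) is
$$\eta_t(y,B)=\Psi(y,B)-\ln|\det B|+\chi(y),\tag{12}$$
where $\Psi=a_1+\sum_k\rho_k$ and $\chi(y)=t\,(b^{\mathsf T}y/\mu-\ln\det S_0(y))$. We measure proximity by $E_t(y,B)=\eta_t(y,B)-\min\eta_t$.

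**Lemma 2.** *The functions $\theta^{2/3}$ and $\theta$ are convex. If $0\prec X\preceq S$, then, with $G=G(R,X)$,*
$$R\preceq G^{1/q}X^\alpha,\qquad\|R\|\le G,\qquad\theta\ge\Gamma^{-3}G^{3/2}.\tag{13}$$
*The minimum in (11) is attained whenever (11) is feasible. Each $\rho_k$ is convex and lower semicontinuous, and $\rho_k(y,BO)=\rho_k(y,B)$ for orthogonal $O$.*

*Proof.* The function $u^{4/3}v^{-1/3}$ of $u,v>0$ is convex, increasing in $u$ and decreasing in $v$. Since $G$ is convex and $g^2$ is concave, $\theta^{2/3}$ is convex. Hence so is $\theta$.

The first inequality in (13) follows from the definition of $G$. As $X\preceq S\preceq R$, it gives $\|R\|\le G^{1/q}\|R\|^\alpha$, which is the second. The third follows from $g\le\|R\|^{1/2}$.

Restrict $(y,B)$ to a compact set and consider a sublevel set of the objective in (11). The penalties are at least $\Gamma^{-3}\|S_i\|^{3/2}$. The other terms are at least $-O(1+\max_i\|S_i\|)$, because $\mathbf S'$ is injective. Hence the $S_i$ and the penalties are bounded. By (13) the $X_i$ are uniformly positive definite. By (8) and injectivity all other variables are bounded. The sublevel set is therefore compact, which gives attainment and lower semicontinuity.

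Convexity survives partial minimization. Finally, (8) is unchanged when $(B,U^{(k)})$ is replaced by $(BO,U^{(k)}O)$. □

**Lemma 3.** *For each $t\in[\Gamma^{-8},\Gamma]$ the volumetric problem has a minimizer. Every feasible $\omega$ with $\mathcal F_t(\omega)\le\min\mathcal F_t+1$ satisfies*
$$t\hat f+\tfrac12a_1+a_2\le\nu.\tag{14}$$
*For $t=\Gamma^{-8}$ we have $E_t(0,\Gamma^{-3}I)\le\beta/2$.*

*Proof.* We construct two test points. Let $\xi$ be $\xi^0$ or $\xi(\mu)$, so that $\kappa^{-1}I\preceq S_i\preceq\kappa I$. Take $B=\Gamma^{-3}I$ and $X_i=(1-\Gamma^{-2})S_i$. By (7) the $U^{(k)}$ can be chosen so that $\|V_{ij}\|\le\Gamma^{-3}$. Then (8) holds, because $2\kappa m\Gamma^{-6}\le\Gamma^{-2}/\kappa$.

In each block, $R\preceq(1+2/\Gamma)S_i$ and the matrices $R,S_i,X_i$ commute. Since $q\le\Gamma$, this gives $G\le e^3\operatorname{tr}S_i$. Also $1/g\le\kappa$. Hence $a_2\le e^6\kappa^5\Gamma^{-3}\le1/\Gamma$.

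At both test points $\hat f\le f_\mu(\xi)-f_\mu(\xi(\mu))+N\Gamma^{-2}$. For $\xi^0$, (4) then gives $\hat f\le\Gamma$, and $y=0$. For $\xi(\mu)$ we have $\hat f\le1/\Gamma$, and (7) gives $|y|^2\le N\kappa^2\le\Gamma$. Use the first point if $t\le1/\Gamma$. Otherwise $\lambda\le1/\Gamma$, and we use the second. As $\lambda\le\Gamma^6$ in all cases,
$$\inf\mathcal F_t\le\tfrac52+\tfrac m2+3m\ln\Gamma.$$

On the other hand $\lambda\ge\Gamma^{-3}$, so
$$\tfrac12a_1+a_3\ge\tfrac\lambda4\|B\|_F^2-\ln|\det B|\ge\tfrac m2\big(1+\ln\tfrac\lambda2\big)\ge-\tfrac32m\ln\Gamma.$$
Thus $f_\mu(\xi)$, $a_1$, $a_2$ and $a_3$ are bounded on each sublevel set of $\mathcal F_t$. These sets are compact, as in Lemma 2, and the minimum is attained. The last two displays give (14), since $\frac72+\frac m2+\frac92m\ln\Gamma\le\nu$.

For $t=\Gamma^{-8}$, the pair $(0,\Gamma^{-3}I)$ minimizes $a_1+a_3$. The remaining part $t\hat f+a_2$ is nonnegative, and it is at most $2/\Gamma\le\beta/2$ at the first test point. □

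### 3.2 Derivatives of $\Psi$

We proceed from $\psi$ to a single block, and then to the sum of all blocks. Call a pair $0\prec X\preceq S$ *tame* if
$$S\prec\tfrac54X\qquad\text{and}\qquad\tfrac45I\prec X^{1/q}\prec\tfrac54I.$$
For $A\succeq0$ and symmetric $\Delta$ put $|\Delta|_A^2=\operatorname{tr}(A\Delta X^{-1}\Delta)$.

**Proposition 4.** *Let $0\prec X\preceq S$ have order $n$. Put $Z_0=-\nabla_X\psi$ and $w=\theta/(4n)+t/2$. For a direction $(\dot S,\dot X)$ put $\Omega=\operatorname{tr}[(S^{-1}\dot S)^2]+\operatorname{tr}[(X^{-1}\dot X)^2]$. Then*

1. *$Z_0\succeq wX^{-1}$ and $Z_0\bullet X\le17qnw$;*
2. *$D^2\psi[(\dot S,\dot X)]\ge w\Omega/2$;*
3. *if the pair is tame, $D^2\psi[(\dot S,\dot X)]\le70q\,(|\dot S|_{Z_0}^2+|\dot X|_{Z_0}^2)$.*

*Proof.* Let $P=X^{-\alpha}$ and $M=P^{1/2}RP^{1/2}$. The gradients of $G=\operatorname{tr}[(PR)^q]$ with respect to $R$ and $P$ are
$$Y=qP^{1/2}M^{q-1}P^{1/2},\qquad W=qP^{-1/2}M^qP^{-1/2}.$$
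Put $T=\Lambda(W)\succeq0$. Since $\Lambda$ is self-adjoint, $\dot G=Y\bullet\dot R-T\bullet\dot X$, where $\dot R=2\dot S-\dot X$. Therefore
$$Z_0=\frac{2\theta}G(Y+T)+wX^{-1}.$$
Moreover $Y\bullet X\le Y\bullet R=qG$ and $T\bullet X=\alpha W\bullet P\le qG$. Thus $Z_0\bullet X\le4q\theta+nw$, which proves part 1.

Next, $\dot g/g=(\operatorname{tr}S^{-1}\dot S+\operatorname{tr}X^{-1}\dot X)/(4n)$. Hence $(\dot g/g)^2\le\Omega/(8n)$, and
$$-\frac{\ddot g}g=\frac\Omega{4n}-\Big(\frac{\dot g}g\Big)^2\in\Big[\frac\Omega{8n},\frac\Omega{4n}\Big].$$
Direct differentiation gives
$$\ddot\psi=\theta\Big[\frac{2\ddot G}G-\frac{\ddot g}g+2\Big(\frac{\dot G}G-\frac{\dot g}g\Big)^2\Big]+\frac t2\Omega.\tag{15}$$
Since $\ddot G\ge0$ by Theorem 1, part 2 follows.

For part 3 put $\Upsilon=|\dot R|_Y^2+|\dot X|_T^2$. We claim that
$$\dot G^2\le2qG\Upsilon,\qquad\ddot G\le7q\Upsilon.\tag{16}$$
The first bound follows from the Cauchy–Schwarz inequality $(A\bullet\Delta)^2\le(A\bullet X)|\Delta|_A^2$.

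For the second, let $\tilde P=P^{-1/2}\dot PP^{-1/2}$, $\tilde R=P^{1/2}\dot RP^{1/2}$ and $J=\tilde PM+\tilde R$. As $q$ is an integer, the product rule gives
$$\ddot G=W\bullet\ddot P+2q\operatorname{tr}(M^{q-1}\tilde P\tilde R)+q\sum_{p=0}^{q-2}\operatorname{tr}(M^pJM^{q-2-p}J).$$
Put $\Xi=\operatorname{tr}(M^q\tilde P^2)+\operatorname{tr}(M^{q-2}\tilde R^2)$. The middle term is at most $q\Xi$. In an eigenbasis of $M$, let $\zeta_{jl}$ be the larger of the $j$-th and $l$-th eigenvalues. Both $|J_{jl}|$ and $|J_{lj}|$ are at most $\zeta_{jl}|\tilde P_{jl}|+|\tilde R_{jl}|$. So each trace in the last sum is at most
$$2\sum_{j,l}\big(\zeta_{jl}^q\tilde P_{jl}^2+\zeta_{jl}^{q-2}\tilde R_{jl}^2\big)\le4\Xi.$$
Hence $\ddot G\le W\bullet\ddot P+4q^2\Xi$. Proposition 2 gives
$$W\bullet\ddot P\le2|\dot X|_T^2,\qquad q\operatorname{tr}(M^q\tilde P^2)=W\bullet(\dot PP^{-1}\dot P)\le|\dot X|_T^2.$$
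Tameness gives $M\succeq X^{1/q}\succeq\frac45I$ and $P\preceq\frac54X^{-1}$, so
$$q\operatorname{tr}(M^{q-2}\tilde R^2)\le\tfrac54\operatorname{tr}(Y\dot RP\dot R)\le\tfrac{25}{16}|\dot R|_Y^2.$$
This proves (16). Substituting in (15),
$$\ddot\psi\le11q\,\frac{2\theta}G\Upsilon+3w\Omega\le11q\big(|\dot R|_{Z_0}^2+|\dot X|_{Z_0}^2\big)+3w\Omega.$$
Finally, $|\dot R|_{Z_0}^2\le5(|\dot S|_{Z_0}^2+|\dot X|_{Z_0}^2)$. Also $w\Omega\le|\dot S|_{Z_0}^2+|\dot X|_{Z_0}^2$, by part 1 and $S\succeq X$. Part 3 follows. □

We next eliminate $X$. For $V=(V_1,\dots,V_m)$ write $V(h)=\sum_jh_jV_j$, and define
$$\Theta(S,V)=\min\Big\{\psi(S,X):\ X\succ0,\ X+\sum_jV_jX^{-1}V_j\preceq S\Big\}.$$
The minimizer is unique by Proposition 4(2).

**Proposition 5.** *Suppose that $S$ has order $n$ and forms a tame pair with the minimizer $X$. Then $\Theta$ is smooth near $(S,V)$ and has a positive definite Hessian. There is an inner product $\mathcal D$ on $\mathbb S^n$ with the following properties, where $H_{jl}=\mathcal D(V_j,V_l)$.*

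1. *$D\Theta[(0,\dot V)]=\sum_j\mathcal D(V_j,\dot V_j)$ for all $\dot V$.*
2. *$D^2\Theta[(\dot S,\dot V)]\ge\mathcal D(\dot S,\dot S)/(150qn)$ for all $(\dot S,\dot V)$.*
3. *Let $h\in\mathbb R^m$ and $A\in\mathbb R^{m\times m}$. If $\dot S=V(h)$ and $\dot V_j=V(Ae_j)$, then $D^2\Theta[(\dot S,\dot V)]\le500q\Sigma$, where*
$$\Sigma=h^{\mathsf T}Hh+\operatorname{tr}(A^{\mathsf T}HA)+\operatorname{tr}(AHA^{\mathsf T}).$$

*Proof.* The minimizer satisfies
$$X+\sum_jV_jX^{-1}V_j=S.\tag{17}$$
Otherwise we could add the slack to $X$. This preserves feasibility and lowers $\psi$, since $Z_0\succ0$.

Express $S,V,X$ and their variations in a fixed basis in which the present $X$ equals $I$, and transform $Z_0$ dually. Equation (17) and the estimates of Proposition 4 keep their form under this congruence. Now $|\Delta|_A^2=\operatorname{tr}(A\Delta^2)$.

Let $\Phi(\Delta)=\sum_jV_j\Delta V_j$. This map is self-adjoint and preserves $\succeq$. Also $\Phi(I)=S-I\preceq\frac14I$, so $\operatorname{tr}\Phi(\Delta)\le\frac14\operatorname{tr}\Delta$ for $\Delta\succeq0$. Hence $\mathrm{id}-\Phi$ is invertible, and $Z=\sum_{p\ge0}\Phi^p(Z_0)$ satisfies
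$$Z-\Phi(Z)=Z_0,\qquad Z\succeq Z_0,\qquad Z\succeq\Phi(Z),\qquad\operatorname{tr}Z\le23qnw.\tag{18}$$

By the implicit function theorem, (17) has a smooth solution $X(S,V)$ nearby, and this solution is tame. The first identity in (18) says that $Z$ is a Lagrange multiplier for the convex problem defining $\Theta$. The same construction works at every tame solution of (17). So $X(S,V)$ is the minimizer, and $\Theta$ is smooth.

Differentiating (17) along a line in $(S,V)$ gives
$$\dot X-\Phi(\dot X)=\dot S-\Pi,\qquad\ddot X-\Phi(\ddot X)=-2\sum_j\Delta_j^{\mathsf T}\Delta_j,\tag{19}$$
where $\Pi=\sum_j(\dot V_jV_j+V_j\dot V_j)$ and $\Delta_j=\dot V_j-\dot XV_j$. By (18),
$$\dot\Theta=(\nabla_S\psi-Z)\bullet\dot S+Z\bullet\Pi,\tag{20}$$
$$\ddot\Theta=D^2\psi[(\dot S,\dot X)]+2\sum_j\operatorname{tr}(Z\Delta_j^{\mathsf T}\Delta_j).\tag{21}$$
The right side of (21) vanishes only if $\dot S=\dot X=0$ and all $\Delta_j=0$. Thus the Hessian is positive definite.

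Define $\mathcal D(\Delta,\Delta')=Z\bullet(\Delta\Delta'+\Delta'\Delta)$. Part 1 is (20). For part 2, Proposition 4(2) and $S\preceq\frac54I$ give $\ddot\Theta\ge\frac8{25}w\|\dot S\|_F^2$, while (18) gives $\mathcal D(\dot S,\dot S)\le46qnw\|\dot S\|_F^2$.

In part 3, each of $|\dot S|_Z^2$ and $\sum_j|\dot V_j|_Z^2$ is at most $\Sigma/2$. The special form of $\dot V$ gives $\Pi=\sum_jV_j\,V((A+A^{\mathsf T})e_j)$. Proposition 1(2) therefore yields $|\Pi|_Z^2\le\Sigma/4$. It also yields $\Phi(\dot X)^2\preceq\frac14\Phi(\dot X^2)$, so $|\Phi(\dot X)|_Z\le\frac12|\dot X|_Z$ by (18). From (19),
$$|\dot X|_Z^2\le4(|\dot S|_Z+|\Pi|_Z)^2\le6\Sigma.$$
Using $\Phi(Z)\preceq Z$ again,
$$\sum_j\operatorname{tr}(Z\Delta_j^{\mathsf T}\Delta_j)\le2\sum_j|\dot V_j|_Z^2+2|\dot X|_Z^2\le13\Sigma.$$
Now (21) and Proposition 4(3) give $\ddot\Theta\le455q\Sigma+26\Sigma\le500q\Sigma$. □

Call $(y,B)$ *tame* if all the subproblems (11) are feasible and have solutions in which every pair $(S_i,X_i)$ is tame.

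**Proposition 6.** *Near a tame point, $\Psi$ is smooth. At that point there is a symmetric matrix $H\succeq0$ such that, for all $h\in\mathbb R^m$ and $A\in\mathbb R^{m\times m}$,*
$$D\Psi[(0,BA)]=H\bullet A,\tag{22}$$
$$\frac{h^{\mathsf T}Hh}{150qr}\le D^2\Psi[(Bh,BA)]\le1000q\,\|H\|\,(|h|^2+\|A\|_F^2).\tag{23}$$

*Proof.* Let $\mathcal D_i$ and $H_i$ be given by Proposition 5 for block $i$, and put $H=\lambda B^{\mathsf T}B+\sum_iH_i$. Fix $k$ and omit it from $x$ and $U$.

After the $X_i$ are eliminated, the objective of (11) is smooth near its minimizer. Its Hessian in $(x,U)$ is positive definite, since $\mathbf S'$ is injective. The implicit function theorem shows that $\rho_k$ is smooth. Its first derivative can be computed with any choice of $(\dot x,\dot U)$. Its second derivative is the minimum over $(\dot x,\dot U)$ of $\sum_{i\in\mathcal I_k}D^2\Theta[(\dot S_i,\dot V_i)]$.

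Choose $\dot x=Uh$ and $\dot U=UA$. Then $\dot S_i=V_i(h)$ and $\dot V_{ij}=V_i(Ae_j)$. Sum parts 1 and 3 of Proposition 5 over all blocks and add the derivatives of $a_1$. This gives (22) and the upper bound in (23).

For the lower bound, stationarity in $U$ and Proposition 5(1) give
$$\sum_{i\in\mathcal I_k}\mathcal D_i\big(V_{ij},S_i'(0,v)\big)=0\qquad(1\le j\le m,\ v\in\mathbb R^{m_2}).$$
For an arbitrary $\dot x$ we have $\dot S_i=V_i(h)+S_i'(0,\dot x-Uh)$. By the orthogonality just shown,
$$\sum_{i\in\mathcal I_k}\mathcal D_i(\dot S_i,\dot S_i)\ge\sum_{i\in\mathcal I_k}h^{\mathsf T}H_ih.$$
Apply Proposition 5(2), sum over $k$, and add $D^2a_1\ge\lambda|Bh|^2$. □

The same matrix $H$ appears in (22) and (23). Stationarity of $\eta_t$ in $B$ forces $H=I$, whatever the number of realizations and recourse variables. The next section turns this fact into a bound on the condition number.

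## 4 Characteristics of $\eta_t$: a Well-Conditioned Family

### 4.1 Conditioning of $\eta_t$ for fixed $t$

Fix $t$ and a point $(\hat y,\hat B)$ with $\hat B$ nonsingular. We use local coordinates $z=(u,C)\in\mathbb R^m\times\mathbb S^m$, with
$$y=\hat y+\hat Bu,\qquad B=\hat BC,\qquad|z|^2=|u|^2+\|C\|_F^2.\tag{24}$$
Put $\varphi(z)=\Psi(y,B)-\ln\det C$, with value $+\infty$ unless $C\succ0$, and put $F=\varphi+\chi$. In these coordinates $\varphi$, $F$ and all the terms of (10) are convex.

Every nonsingular $B$ has the form $\hat BCO$ with $C\succ0$ and $O$ orthogonal. By Lemmas 2 and 3, $F$ therefore has a minimizer $z^*=(u^*,C^*)$, and $F(z)-F(z^*)=E_t(y,B)$. Define
$$\tilde\varphi(z)=\varphi(z)-\varphi(z^*)+\nabla\chi(z^*)^{\mathsf T}(z-z^*).$$
By Proposition 3(1),
$$\tilde\varphi\ge0,\qquad F-F(z^*)=\tilde\varphi+\mathcal B_\chi.\tag{25}$$
Let $\mathcal N=\{z:\tilde\varphi(z)\le\beta\}$. Let $\mathcal N^+$ be the set of points within distance $1/(8L)$ of $\mathcal N$. Both sets are convex.

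**Theorem 2.** *Suppose that $E_t(\hat y,\hat B)\le\beta$. Then $\varphi$ is smooth near each point of $\mathcal N^+$, and*
$$\sigma I\preceq\nabla^2\varphi\preceq LI\quad\text{on }\mathcal N^+,\qquad|\nabla\tilde\varphi|\le\tfrac1{50}\quad\text{on }\mathcal N.$$

The proof needs one lemma, which explains the choice of $q$.

**Lemma 4.** *If $\tilde\varphi(z)\le1$, then the corresponding point $(y,B)$ is tame.*

*Proof.* Complete $z$ and $z^*$ to $\omega$ and $\omega^*$ by solving the subproblems. Replace $\chi$ in $\mathcal F_t$ by its tangent at $z^*$. The resulting function is minimized at $\omega^*$, and at $\omega$ it exceeds its minimum by $\tilde\varphi(z)$. Proposition 3(1) gives $\mathcal B_\theta(\omega)\le1$ for the penalty of each block.

Fix a block, and use a star for values at $\omega^*$. Regard $\theta$ as a function of three independent arguments $R,S,X$. It is homogeneous of degree $3/2$. Its gradients in $S$ and $X$ are negative definite, and its gradient in $R$ is $2\theta Y/G$. Euler's identity gives
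$$1\ge\mathcal B_\theta\ge\theta-\frac{2\theta^*}{G^*}\,Y^*\bullet R.$$
Since $R^*\succeq\Gamma^{-2}I$, we have $\operatorname{tr}Y^*\le\Gamma^2\,Y^*\bullet R^*=q\Gamma^2G^*$. Also $\theta^*\le\nu\le\Gamma$ by (14). With (13) this gives
$$\Gamma^{-3}G^{3/2}\le\theta\le1+2\Gamma^4G.$$
Hence $G\le\Gamma^{16}$.

Now $\Gamma^{1/q}\le e^{0.01}$. So (13) gives $\Gamma^{-2}I\preceq R\preceq e^{0.16}X^\alpha$ and $\|X\|\le\Gamma^{16}$. In particular $X\succeq\Gamma^{-3}I$. It follows that
$$e^{-0.03}I\preceq X^{1/q}\preceq e^{0.16}I,\qquad S\preceq R\preceq e^{0.19}X.$$
As $e^{0.19}<5/4$, the pair is tame. □

*Proof of Theorem 2.* By Lemma 4 and Proposition 6, $\varphi$ is smooth near every point where $\tilde\varphi\le1$. Call $z$ *regular* if $\tilde\varphi(z)\le\frac1{100}$ and $|\nabla\tilde\varphi(z)|\le\frac14$.

We first bound the Hessian at a regular point. Apply Proposition 3(1) to the term $-\ln\det C$ of $\tilde\varphi$, and then Proposition 3(3). This shows that $0.81C^*\preceq C\preceq1.21C^*$. The same holds with $I$ in place of $C$, because $\tilde\varphi(0,I)\le\beta$. Hence $\frac12I\preceq C\preceq2I$.

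A direction $(\dot u,\dot C)$ corresponds to $h=C^{-1}\dot u$ and $A=C^{-1}\dot C$ in Proposition 6. By (22),
$$\nabla_C\tilde\varphi=\tfrac12\big(C^{-1}(H-I)+(H-I)C^{-1}\big).$$
Writing this in an eigenbasis of $C$ gives $\|H-I\|_F\le2|\nabla\tilde\varphi|\le\frac12$. Now (23) yields
$$\frac{|\dot u|^2}{1200qr}+\frac{\|\dot C\|_F^2}4\le D^2\varphi[\dot z]\le6000q\,|\dot z|^2+4\|\dot C\|_F^2.$$
Thus the asserted Hessian bounds hold at all regular points.

Next let $z\in\mathcal N$ satisfy $|\nabla\tilde\varphi(z)|\le\frac1{10}$. Move from $z$ along a segment of length $1/(8L)$. As long as the points are regular, the Hessian bound gives
$$|\nabla\tilde\varphi|\le\tfrac1{10}+\tfrac18<\tfrac14,\qquad\tilde\varphi\le\beta+\tfrac1{32L}<\tfrac1{100}.$$
At the end of any such initial part of the segment, the second bound holds by lower semicontinuity. So $\varphi$ is smooth there, and both strict inequalities persist a little further. Hence the whole ball of radius $1/(8L)$ about $z$ is regular.

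This ball contains $z-\nabla\tilde\varphi(z)/L$. Therefore $0\le\tilde\varphi(z)-|\nabla\tilde\varphi(z)|^2/(2L)$, and so $|\nabla\tilde\varphi(z)|\le\sqrt{2L\beta}=\frac1{50}$.

We have shown that the continuous function $|\nabla\tilde\varphi|$ takes no value in $(\frac1{50},\frac1{10}]$ on the connected set $\mathcal N$. It vanishes at $z^*$, so it is at most $\frac1{50}$ throughout $\mathcal N$. Every point of $\mathcal N^+$ is then regular. □

### 4.2 Dependence of $\eta_t$ on $t$

**Theorem 3.** *If $E_t(y,B)\le\beta/20$ and $t\le t'\le\min\{(1+\gamma)t,\Gamma\}$, then $E_{t'}(y,B)\le\beta/2$.*

*Proof.* Use the coordinates (24) based at $(y,B)$. This changes neither $\min\mathcal F_t$ nor $\min\mathcal F_{t'}$. Let $\omega^*$ minimize $\mathcal F_t$, and for feasible $\omega$ put $E=\mathcal F_t(\omega)-\mathcal F_t(\omega^*)$. With $s=t/t'$, and with $a_1$ taken at $t$,
$$s\mathcal F_{t'}=\mathcal F_t-(1-s^2)a_1-(1-s)(a_2+a_3).$$

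By Proposition 3(1), $\mathcal B_{a_j}\le E$ for $j=1,2,3$. By (14), $a_1^*\le2\nu$ and $a_2^*\le\nu$. Apply Proposition 3(2) to $a_1$ and to each penalty in $a_2$, summing the latter bounds by the Cauchy–Schwarz inequality. Apply Proposition 3(3) to $a_3$. In each case,
$$|a_j-a_j^*|\le8\sqrt{\nu E}+5E.$$
Since $1-s\le\gamma$ and $1-s^2\le2\gamma$,
$$\big|s(\mathcal F_{t'}(\omega)-\mathcal F_{t'}(\omega^*))-E\big|\le32\gamma\sqrt{\nu E}+20\gamma E\le E+512\gamma^2\nu.$$
This holds for all feasible $\omega$. Use it at the given point and at a minimizer of $\mathcal F_{t'}$. We obtain
$$sE_{t'}(y,B)\le2E_t(y,B)+1024\gamma^2\nu\le\beta/4.$$
As $s\ge\frac12$, the result follows. □

## 5 A Class of Volumetric Decomposition Algorithms for Solving SSDPs

Algorithm 1 performs one long step in $\mu$ through a sequence of short steps in $t$. For each $t$ it takes a fixed number of accelerated gradient steps in the coordinates (24). Put $\delta=\sqrt{\sigma/L}$ and $\ell=\lceil3/\delta\rceil$.

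**Algorithm 1** (one long step)

*Require:* $\xi^0$, $\mu$ and $\kappa\ge N$ satisfying (5).

1. Normalize the data as in §3.1. Set $t:=\Gamma^{-8}$, $y:=0$ and $B:=\Gamma^{-3}I$.
2. Set $(\hat y,\hat B):=(y,B)$ and $z_{-1}:=z_0:=(0,I)$.
3. For $j=0,\dots,\ell-1$:
   - Set $w_j:=z_j+\frac{1-\delta}{1+\delta}(z_j-z_{j-1})$.
   - For $k=1,\dots,K$, solve (11) at $w_j$ and compute $\nabla\rho_k$. Use the sum to form $\nabla\varphi(w_j)$.
   - Set $z_{j+1}:=\arg\min_z\{\nabla\varphi(w_j)^{\mathsf T}z+\frac L2|z-w_j|^2+\chi(z)\}$.
4. Let $(y,B)$ be the point with coordinates $z_\ell$.
5. If $t<\Gamma$, set $t:=\min\{(1+\gamma)t,\Gamma\}$ and go to step 2.
6. Solve the subproblems (11) at $(y,B)$. Return $\xi=(y,x^{(1)},\dots,x^{(K)})$ in the original coordinates.

An *iteration* is one pass through the body of step 3. We also count steps 1 and 6 as one iteration each.

The gradient of $\rho_k$ is obtained from (20), with $x^{(k)}$ and $U^{(k)}$ held at their optimal values. It consists of $O(m_1^2)$ numbers, as do the gradient and Hessian used in [2]. The first stage needs only the sum of these gradients. Its minimization is explicit in $C$, and in $u$ it is a strongly convex problem with $m_1$ variables and no second-stage constraints.

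The full class is indexed by a reduction factor $\tau\in(0,\frac12]$.

**Algorithm 2**

*Require:* $\epsilon>0$, $\tau\in(0,\frac12]$, $\mu^0>0$ and a $\mu^0$-centered point $\xi$.

1. Set $\mu:=\mu^0$.
2. While $4N\mu>\epsilon$, set $\mu:=\tau\mu$ and replace $\xi$ by the output of Algorithm 1 on the input $(\xi,\mu,5N/\tau)$.
3. Return $\xi$.

## 6 Complexity Analysis

We assume that the subproblems (11) and the first-stage minimization are solved exactly.

### 6.1 Complexity of the short steps

**Lemma 5.** *If $E_t(\hat y,\hat B)\le\beta/2$ in step 2 of Algorithm 1, then step 3 is well defined, and $E_t(y,B)\le\beta/20$ in step 4.*

*Proof.* The contraction estimate below is the usual one for accelerated methods [3, 10]. We include it because the iterates must be kept inside $\mathcal N^+$. Put
$$v_j=z_{j-1}+\frac{z_j-z_{j-1}}\delta,\qquad\mathcal E_j=F(z_j)-F(z^*)+\frac\sigma2|v_j-z^*|^2.$$
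Then $w_j=(z_j+\delta v_j)/(1+\delta)$. By Theorem 2, $F$ is $\sigma$-strongly convex on $\mathcal N$. Hence $\mathcal E_0\le2E_t(\hat y,\hat B)\le\beta$. Assuming $\mathcal E_j\le\beta$, we prove that $\mathcal E_{j+1}\le(1-\delta)\mathcal E_j$.

Let $s=\sqrt{2\beta/L}=1/(50L)$. By (25), $z_j\in\mathcal N$ and $\mathcal B_\chi(z_j)\le\beta$. Both $z_j$ and $v_j$ are within $\sqrt{2\beta/\sigma}$ of $z^*$, so $|w_j-z_j|\le2s$. Thus $w_j\in\mathcal N^+$, and Theorem 2 gives $|\nabla\tilde\varphi(w_j)|\le3Ls$.

Put $p=w_j-\nabla\tilde\varphi(w_j)/L$, so that $|p-z_j|\le5s$. The point $z_{j+1}$ minimizes the $L$-strongly convex, nonnegative function $\frac L2|z-p|^2+\mathcal B_\chi(z)$. Therefore
$$\tfrac L2|z_{j+1}-z_j|^2\le\tfrac L2|z_j-p|^2+\mathcal B_\chi(z_j)\le\tfrac L2\cdot26s^2.$$
Hence $|z_{j+1}-z_j|\le6s<1/(8L)$, and $z_{j+1}\in\mathcal N^+$.

The Hessian bounds and the definition of $z_{j+1}$ now give, for every $z\in\mathcal N^+$,
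$$F(z_{j+1})+\tfrac L2|z-z_{j+1}|^2\le F(z)+\tfrac{L-\sigma}2|z-w_j|^2.\tag{26}$$
Take $z=(1-\delta)z_j+\delta z^*$. Then
$$z-z_{j+1}=\delta(z^*-v_{j+1}),\qquad z-w_j=\delta\Big(z^*-\frac{\delta z_j+v_j}{1+\delta}\Big).$$
Since $L\delta^2=\sigma$, the left side of (26) equals $F(z^*)+\mathcal E_{j+1}$. The two terms on the right satisfy
$$F(z)\le(1-\delta)F(z_j)+\delta F(z^*)-\tfrac\sigma2\delta(1-\delta)|z_j-z^*|^2,$$
$$\tfrac{L-\sigma}2|z-w_j|^2\le\tfrac\sigma2(1-\delta)\big(\delta|z_j-z^*|^2+|v_j-z^*|^2\big).$$
Adding them gives $\mathcal E_{j+1}\le(1-\delta)\mathcal E_j$. Thus $\mathcal E_\ell\le e^{-3}\beta\le\beta/20$. □

**Theorem 4.** *Suppose that Assumption 1 holds, that $\xi^0$ is strictly feasible, and that (5) holds with $\kappa\ge N$. With exact solution of its subproblems, Algorithm 1 returns a $\mu$-centered point after $O(\sqrt{m_1r}\,\ln^3\kappa)$ iterations.*

*Proof.* By Lemma 3, $E_t\le\beta/2$ when step 2 is first reached. Lemma 5 reduces this to $\beta/20$, and Theorem 3 restores the bound $\beta/2$ for the next value of $t$. By induction all steps are well defined, and at the end $t=\Gamma$ and $E_t\le1$. Then (14) gives
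$$f_\mu(\xi)-f_\mu(\xi(\mu))\le\hat f\le\nu/\Gamma\le1.$$

By (6), the number of values of $t$ is at most $2+9\ln\Gamma/\ln(1+\gamma)=O(\sqrt{m_1}\ln^2\kappa)$. Each value takes $\ell=O(\sqrt r\ln\kappa)$ iterations. □

Theorem 4 does not require $\xi^0$ to be centered. It therefore also supplies a starting point for Algorithm 2 from any strictly feasible point for which a bound (5) is known.

### 6.2 Complexity of the long step algorithms

**Theorem 5.** *Let the SSDP (1), (2) satisfy Assumption 1, with second-stage diagonal blocks of order at most $r$, and let $N=n_1+Kn_2$. Let a $\mu^0$-centered point be given, and let $0<\epsilon\le\mu^0$ and $0<\tau\le\frac12$. With exact solution of its subproblems, Algorithm 2 returns a strictly feasible point with objective error at most $\epsilon$ after*
$$O\left(\sqrt{m_1r}\;\ln^3(N/\tau)\left\lceil\frac{\ln(4N\mu^0/\epsilon)}{\ln(1/\tau)}\right\rceil\right)$$
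*iterations. For $\tau=1/N$ this is*
$$O\big(\sqrt{m_1r}\;\ln^2N\;\ln(N\mu^0/\epsilon)\big).$$
*The implied constants are absolute.*

*Proof.* By Lemma 1, a centered point for one value of $\mu$ satisfies (5) for the next value, with $\kappa=5N/\tau$. By Theorem 4, each call to Algorithm 1 returns a centered point in $O(\sqrt{m_1r}\ln^3(N/\tau))$ iterations. The number of calls is the ceiling in the statement. At termination, Lemma 1 bounds the objective error by $4N\mu\le\epsilon$. □

**Corollary 1.** *Under the hypotheses of Theorem 5, suppose that the second-stage blocks have order bounded by a constant. Then $O(\sqrt{m_1}\ln^2N\ln(N\mu^0/\epsilon))$ iterations suffice, for any number of recourse variables and any order of the first-stage constraint.*

## 7 Concluding Remarks

The factors $\sqrt K$ and $K$ in the bounds of [2] have been replaced by powers of $\ln K$. The number $m_2$ of recourse variables has disappeared from the bound, and $n_1$ appears only inside logarithms.

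Since additional recourse variables do not enter the bound, one may introduce them to lower $r$. Linear recourse already has $r=1$. A second-order cone constraint $|v|\le s$ is equivalent to the existence of numbers $u_j$ with
$$\begin{pmatrix}s&v_j\\v_j&u_j\end{pmatrix}\succeq0\quad\text{for all }j,\qquad\sum_ju_j\le s.$$
So second-order cone recourse can be written with $r=2$, and Corollary 1 applies from a centered point of the rewritten problem. Sparse semidefinite constraints can likewise be split along the cliques of a chordal extension [1].

The block order enters the iteration bound only through Proposition 5(2). We do not know whether the factor $\sqrt r$ can be removed for deterministic algorithms of this kind. We have also not analyzed inexact solution of the subproblems.
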